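# Data assimilation with infinite variance: large ensemble Kalman filters are stable, and the Kalman–Lévy filter need not be

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical variances do not converge when the noise has a power law tail of exponent $\mu<2$. For this regime, Sornette and Ide proposed the Kalman–Lévy filter, in which a tail-covariance replaces the covariance. We show that for long-time stability the advantage lies with empirical variances. We consider uniformly observable and controllable linear systems, possibly unstable and time-dependent. The noises are symmetric and nondegenerate, with bounded densities and a common exponent $0<\mu<2$.

The Kalman–Lévy filter can report an arbitrarily small error while its true error grows exponentially, even for stable dynamics in dimension three. The ordinary ensemble Kalman filter is stable on every system of the class, once the ensemble size exceeds a threshold depending on the system and the noise law. Its error exceeds $t\ge2$ with probability at most $Ct^{-\mu}\log t$, uniformly in time and in ensemble size, and the logarithm cannot in general be removed. As the ensemble grows, the gain converges, uniformly in time, to that of a Riccati equation driven by random $\mu/2$-stable covariances, and the ensemble reproduces the law of the true error. A bounded nonlinearity in the dynamics leaves the limiting gain unchanged and keeps a fractional moment of the error bounded. For a scalar random walk, we find the exact order of the loss relative to the Kalman–Lévy filter.

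## 1. Introduction and Motivation

Kalman's theory has two parts. One is a formula for the gain. The other is a stability theorem: for an observable and controllable system, the filter forgets its past and its error stays bounded, however unstable the dynamics. Both parts rest on the covariance matrix. For power law noise with exponent $\mu<2$ this matrix does not exist, and there are two ways to proceed:

- replace it by a quantity that does exist;
- use the empirical covariances of a finite ensemble of simulations, as the ensemble Kalman filter [5] does.

Sornette and Ide [1] took the first route. Their Kalman–Lévy (KL) filter minimizes the trace of a "tail-covariance" in each cycle. They set empirical variances aside after a numerical experiment showed how erratic these are. They proved that their recursion stays bounded for a stationary scalar system, but did not address stability in several dimensions.

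We answer the stability question for both routes. The KL filter can diverge (Theorem 1). A sufficiently large ensemble filter cannot, under Kalman's hypotheses of observability and controllability (Theorem 2). This is so although its covariances obey no law of large numbers and its gain remains random for an infinite ensemble (Theorem 3).

The mechanism is geometric. Independent noise sources, viewed as vectors indexed by the ensemble members, are nearly orthogonal. This holds even when each vector is dominated by a few members. The ensemble spread therefore bounds the sensitivity of the filter to all recent sources at once, whatever gains were used.

Several earlier works are related. Linear filters for infinite variance were studied by Stuck [2] in the scalar case, and by Le Breton and Musiela [3] and Applebaum and Blackwood [4] in continuous time. Convergence of the ensemble filter over a finite time, with a deterministic limiting gain, was proved in [6,7] under moment assumptions. The long-time theory is reviewed in [8]. The results closest to ours are those of Del Moral and Horton [9] in one dimension and of Del Moral, Nasri and Rémillard [10] in several. Both rely on Gaussian noise, through chi-square or Wishart representations. Tong, Majda and Kelly [11] bound the ensemble under a dissipativity condition. Le Provost et al. [12] treat heavy tails by changing the update rule. We know of no earlier long-time or large-ensemble theorem for the ordinary ensemble filter with infinite variance.

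Some of our ingredients are classical. Heavy-tailed sample covariances have stable limits [13], and their ratios can remain random [14]. Riccati equations with random coefficients were studied by Bougerol [15]. Bounding a least singular value by distances to subspaces and a net is standard in random matrix theory [16].

Section 2 treats a single scalar analysis. Section 3 defines the multivariate model and shows that the KL filter can diverge. Section 4 gives the results on the ensemble filter, which are proved in the appendices.

## 2. Univariate estimator: weights from empirical variances

The *scale factor* of a symmetric random variable $z$ is $\lim_{t\to\infty}t^\mu\,\mathbb P(|z|>t)$. This differs from the convention of [1] by a constant. Scale factors add for independent variables, and multiplying $z$ by $a$ multiplies its scale factor by $|a|^\mu$.

Let a forecast and an observation have independent errors with scale factors $C^f$ and $C^o$. Compute empirical variances $V^f,V^o$ from $m$ samples of each error, and give the observation the weight $V^f/(V^f+V^o)$. As $m\to\infty$, this weight converges in law to $S^f/(S^f+S^o)$, where $S^f,S^o$ are independent positive stable variables of index $\alpha=\mu/2$ (Lemma 1(d) below). The limit is Lamperti's generalized arcsine law [17]. With $\theta=C^f/C^o$, its density on $(0,1)$ is

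$$
\frac{\sin\pi\alpha}{\pi}\,
\frac{\theta\,x^{\alpha-1}(1-x)^{\alpha-1}}
{x^{2\alpha}+2\theta x^\alpha(1-x)^\alpha\cos\pi\alpha+\theta^2(1-x)^{2\alpha}} .
$$

More samples therefore do not remove the fluctuations observed in [1]. In one scalar step they do limited harm, since the weight lies in $[0,1]$. In several dimensions the gains are unbounded, and they are compounded with unstable dynamics over arbitrarily many cycles.

## 3. The multivariate Kalman–Lévy filter

### 3.1 Definition of the model

The true state $x^t_k\in\mathbb R^N$ and the observation $y^o_k\in\mathbb R^L$ obey

$$
x^t_k=M_kx^t_{k-1}+\eta_k,\qquad y^o_k=H_kx^t_k+\epsilon_k,\qquad x^t_0=0, \tag{1}
$$

where $\eta_k=G^\eta_k\omega^\eta_k$ and $\epsilon_k=G^\epsilon_k\omega^\epsilon_k$. Throughout, $0<\mu<2$. We use four hypotheses, in which $\nu\ge1$ is a fixed integer.

**(H1) Noise.** The vectors $\omega_k=(\omega_k^\eta,\omega_k^\epsilon)\in\mathbb R^d$ are independent copies of a vector $\omega$ whose two parts are independent and symmetric. The variables $v^T\omega$, $|v|=1$, have uniformly bounded densities. As $t\to\infty$, the measures $t^\mu\,\mathbb P(|\omega|>t,\ \omega/|\omega|\in\cdot)$ converge weakly to a finite measure $\sigma$ whose support spans $\mathbb R^d$.

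**(H2) Boundedness.** The matrices $M_k,H_k,G^\eta_k,G^\epsilon_k$ and $(G_k^\epsilon)^{-1}$ are uniformly bounded.

**(H3) Observability.** For $k\ge\nu$, the state $x^t_k$ is a fixed linear combination of $y^o_j,\eta_j,\epsilon_j$, $k-\nu<j\le k$, with uniformly bounded coefficients. The identity holds for arbitrary values of $x^t_{k-\nu},\eta_j,\epsilon_j$.

**(H4) Controllability.** For $k\ge\nu$, any state $v$ can be reached at time $k$, from $0$ at time $k-\nu$, by inputs $\omega_j^\eta$ of norm at most $C|v|$.

For constant coefficients, (H3) and (H4) follow from Kalman's rank conditions. We speak of *independent sources* when the components of $\omega$ are independent with unit scale factors. This is the model of [1], with the scales absorbed in $G^\eta$ and $G^\epsilon$. Hypothesis (H1) also allows multivariate Student laws and nondegenerate symmetric stable laws.

Matrix norms are Frobenius norms. Unless stated otherwise, $C,c>0$ depend only on the dimensions, the noise law and the constants in (H2)–(H4).

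Given gains $K_k$, the assimilation cycle starts from $x_0^a=0$ and reads

$$
x^f_k=M_kx^a_{k-1},\qquad x^a_k=x^f_k+K_k(y^o_k-H_kx_k^f). \tag{2}
$$

Let $\Phi_{k,j}=(I-K_kH_k)M_k\cdots(I-K_{j+1}H_{j+1})M_{j+1}$, with $\Phi_{k,k}=I$. The error $e_k=x_k^t-x_k^a$ is

$$
e_k=\sum_{j=1}^kW_{k,j}\,\omega_j,\qquad
W_{k,j}=\Phi_{k,j}\big[(I-K_jH_j)G^\eta_j,\ -K_jG_j^\epsilon\big]. \tag{3}
$$

### 3.2 Divergence

Take independent sources. Let $F^{[\beta]}$ be the matrix with entries $\operatorname{sign}(F_{ij})|F_{ij}|^\beta$. The tail-covariance of $F\omega$ is $\mathcal B(F)=F^{[\mu/2]}(F^{[\mu/2]})^T$.

In [1], sources are recovered from a tail-covariance by diagonalization: $B=U\Lambda U^T$ gives $\mathcal D(B)=(U\Lambda^{1/2})^{[2/\mu]}$. The KL cycle is

$$
B^f_k=\mathcal B\big(M\mathcal D(B^a_{k-1})\big)+\mathcal B(G^\eta),\qquad
B^a_k=\mathcal B\big((I-K_kH)\mathcal D(B^f_k)\big)+\mathcal B(K_kG^\epsilon), \tag{4}
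$$

where $K_k$ minimizes $\operatorname{tr}B^a_k$. We start from $B_0^a=0$.

**Theorem 1.**

(a) *Let $0<\mu<2$ and $\beta>0$. There are constant $H,G^\eta,G^\epsilon$ with $N=3$, $L=2$, and a nonempty open set of matrices $M$ of spectral radius less than $1/2$, for which (H2)–(H4) hold and the following occurs. The cycle (4) gives $\operatorname{tr}B^a_k\le\beta$ for all $k$, while the third component of $e_k$ has scale factor at least $c\,2^{\mu k}$.*

(b) *Let $1<\mu<2$. Suppose instead that each $K_k$ minimizes the sum of the true scale factors of the components of $e_k$. There is an observable constant system with $N=3$, $G^\eta=I$ and one noiseless observation, on which these scale factors grow exponentially.*

*Proof.* (a) Let $H$ select the first two coordinates. Put

$$
g_1=(1,0,1)^T,\quad g_2=(1,1,-1)^T,\quad g_3=(0,0,1)^T,\quad
u=\rho\,(2^{2/\mu},1,0)^T,\quad \rho=\frac3{2^{2/\mu}-2}.
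$$

Take $G^\eta=[g_1,g_2,\delta g_3]$, $G^\epsilon=\delta I$, and $\|M-M_*\|<\delta$, where $M_*=ug_3^T$. The pair $(M_*,H)$ is observable and $M_*^2=0$. Thus (H2)–(H4) and the bound on the spectral radius hold for small $\delta>0$.

We have $u^{[\mu/2]}=\rho^{\mu/2}(g_1+g_2)$. Hence, if $\operatorname{tr}B^a_{k-1}\le\beta$, then $B^f_k=B(s)+o(1)$ uniformly as $\delta\to0$, where $s=(B^a_{k-1})_{33}\in[0,\beta]$ and

$$
B(s)=g_1g_1^T+g_2g_2^T+s\rho^\mu(g_1+g_2)(g_1+g_2)^T .
$$

The matrix $B(0)$ has the simple eigenvalues $2,3,0$. Up to the order and signs of columns, $\mathcal D$ is continuous near $B(0)$, and $\mathcal D(B(0))=[g_1,g_2,0]$.

Since $H[g_1,g_2]$ is invertible, the trace in (4) is uniformly coercive in $K$ for $B^f_k$ near $B(0)$. Its minimum is therefore continuous there. At $s=\delta=0$ it has a unique minimizer $K_*$, and

$$
I-K_*H=g_3\,(-1,2,1),\qquad (I-K_*H)M_*=-3g_3g_3^T .
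$$

For $\delta=0$ and small $s$, the matrix $B(s)$ still has rank two. So $\mathcal D(B(s))$ has two nonzero columns, on whose span $H$ is injective, and the minimum is zero.

Decrease $\beta$ if necessary, and then take $\delta$ small. By induction, $\operatorname{tr}B_k^a\le\beta$ for all $k$, and every $(I-K_kH)M$ is as close as we wish to $-3g_3g_3^T$. These matrices then preserve the cone $|x_1|+|x_2|\le|x_3|$ and at least double $|x_3|$ on it. The third source at time $1$ enters $e_1$ with coefficient $\delta g_3$. It alone contributes at least $\delta^\mu2^{\mu(k-1)}$ to the scale factor at time $k$.

(b) Let $H=(1,1,1)$. Suppose that the forecast error has independent components with a common scale factor $b$. Component $i$ of the analysis error then has scale factor $b(|1-K_i|^\mu+2|K_i|^\mu)$. The minimizing gain is $K=\kappa H^T$, with $\kappa=(1+2^{1/(\mu-1)})^{-1}<1/3$.

Put $O(x_1,x_2,x_3)=(-x_3,x_1,x_2)$ and $M=2O(I-\kappa H^TH)^{-1}$. Then $M(I-KH)=2O$. The next forecast error again has independent components, with common scale factor $2^\mu b+1$. The induction starts from $b=1$.

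Finally, the rows $H,HO,HO^2$ are independent, and $M-2O$ is a column vector times $H$. Hence $(M,H)$ is observable. ∎

Part (b) shows that keeping exact track of the tails does not make cycle-by-cycle minimization safe.

## 4. The ensemble filter

### 4.1 Problem

Run $m$ members from the initial state $0$, each with its own independent copy $\omega_k^i$ of the noise:

$$
x^{f,i}_k=M_kx^{a,i}_{k-1}+\eta^i_k,\qquad
x^{a,i}_k=x^{f,i}_k+K_k\big(y^o_k-\epsilon^i_k-H_kx^{f,i}_k\big). \tag{5}
$$

Let $P_k^f$ and $R_k$ be the centered empirical covariances of the $x_k^{f,i}$ and of the $\epsilon_k^i$. The gain is

$$
K_k=P^f_kH_k^T\big(H_kP_k^fH_k^T+R_k\big)^{-1}. \tag{6}
$$

The state estimate is the unperturbed run (2) with these gains. The algorithm needs only samples of the noise. It uses neither inflation nor the value of $\mu$.

A common normalization of $P_k^f$ and $R_k$ cancels in (6), so we use $m^{-2/\mu}$ in place of $1/(m-1)$. Let $\Omega_k$ be the $d\times m$ matrix with columns $m^{-1/\mu}\omega_k^i$. Let $\Pi$ be the projection of $\mathbb R^m$ orthogonal to $\mathbf 1=(1,\dots,1)^T$.

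The deviations $x_k^{a,i}-x_k^a$ satisfy (3) with $\omega^i_j$ in place of $\omega_j$. The normalized, centered ensemble and its covariance are therefore

$$
X_k=\sum_{j=1}^kW_{k,j}\,\Omega_j\Pi,\qquad P_k=X_kX_k^T. \tag{7}
$$

In particular, $K_k$ is a function of $\Omega_1,\dots,\Omega_k$ and is independent of the true noise.

### 4.2 Solution

**Theorem 2 (stability).** *Assume (H1)–(H4). There are $m_0,C,c$ such that the following hold for every $m\ge m_0$.*

(a) *For $k\ge j\ge1$ and $t>0$,*

$$
\mathbb P(\|W_{k,j}\|>t)\le Ce^{-c(k-j)}\,t^{-\mu}. \tag{8}
$$

*The same bound holds for $\Phi_{k,j}$ when $j\ge\nu$. For $t\ge2$,*

$$
\sup_k\mathbb P(|e_k|>t)\le C\,t^{-\mu}\log t . \tag{9}
$$

(b) *Suppose that the sources are independent, and that for some $c_0>0$ we have $|H_kg|\ge c_0|g|$ for every $k$ and every column $g$ of $G_k^\eta$. Then (9) holds without the logarithm, with $C$ depending also on $c_0$. The scale factor of $\xi^Te_k$ is*

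$$
b_k^{m}(\xi)=\sum_{j=1}^k\sum_{i=1}^d\mathbb E\,\big|(\xi^TW_{k,j})_i\big|^\mu\le C|\xi|^\mu. \tag{10}
$$

(c) *Suppose that the sources are independent, that $H_kG_k^\eta\ne0$, and that $H_kg=0$ for some nonzero column $g$ of $G_k^\eta$. Then $\mathbb P(|e_k|>t)\ge c_{k,m}\,t^{-\mu}\log t$ for large $t$, with $c_{k,m}>0$.*

Thus every moment of order less than $\mu$ stays bounded for all time.

To describe large ensembles, we need the ordinary Riccati map. For $P\succeq0$ and $S=\operatorname{diag}(S^\eta,S^\epsilon)\succ0$, put

$$
\mathcal R_k(P,S)=\min_K\Big\{(I-KH_k)\big(M_kPM_k^T+G_k^\eta S^\eta G_k^{\eta T}\big)(I-KH_k)^T
+KG_k^\epsilon S^\epsilon G_k^{\epsilon T}K^T\Big\}.
$$

The minimum is in the order of symmetric matrices. It is attained at the Kalman gain, which we denote by $\mathcal K_k(P,S)$.

Let $S_1,S_2,\dots$ be independent random matrices with

$$
\mathbb E\,e^{-\operatorname{tr}\Theta S_k}
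=\exp\Big(-\Gamma(1-\mu/2)\int(v^T\Theta v)^{\mu/2}\,\sigma(dv)\Big),\qquad\Theta\succeq0. \tag{11}
$$

They are block diagonal and positive definite (Lemma 1). For independent sources they are diagonal, with independent positive $\mu/2$-stable entries. The *limit filter* is (2) with the gains

$$
K_k^\infty=\mathcal K_k(P^\infty_{k-1},S_k),\qquad P_k^\infty=\mathcal R_k(P_{k-1}^\infty,S_k),\qquad P^\infty_0=0, \tag{12}
$$

the $S_k$ being independent of the true noise. Its error is denoted by $e_k^\infty$.

**Theorem 3 (large ensembles).** *Assume (H1)–(H4). For each $m$, the ensemble and the $S_k$ can be coupled so that the following hold as $m\to\infty$.*

(a) *For every $\delta>0$, $\sup_k\mathbb P(\|K_k-K_k^\infty\|>\delta)\to0$.*

(b) *For $0<p<\mu$, $\sup_k\mathbb E|e_k-e_k^\infty|^p\to0$. Theorem 2(a,b) holds also for the limit filter. Under the assumptions of Theorem 2(b), $\sup_k|b_k^m(\xi)-b_k^\infty(\xi)|\to0$.*

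(c) *The bounded-Lipschitz distance between the empirical law of the deviations $x_k^{a,i}-x_k^a$ and the conditional law of $e_k$ given the gains tends to zero in probability, uniformly in $k$.*

An infinite ensemble thus behaves like a Kalman filter whose noise covariances are drawn anew in each cycle. By (c), its members describe its actual error correctly, in contrast with Theorem 1(a).

### 4.3 Bounded nonlinearities

Replace $M_kx$ by $M_kx+f_k(x)$ in (1), (2) and (5), where the $f_k$ are measurable and uniformly bounded. They need not be small or continuous.

**Theorem 4.** *Assume (H1)–(H4) for the linear part. Then Theorem 3(a) holds with the same gains (12). Moreover, there are $p>0$ and $m_0$ such that*

$$
\sup_{m\ge m_0}\ \sup_k\ \mathbb E|e_k|^p<\infty .
$$

In the limit, the gain does not depend on the nonlinearity at all. It is determined by the few members at distance of order $m^{1/\mu}$, for which $f_k$ is negligible.

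### 4.4 Relative performance in the univariate case

Take $M=H=G^\eta=1$ and $G^\epsilon=\lambda\ge1$, with unit scale factors. The scalar KL recursion is exact. Its steady scale factor is

$$
b^{KL}=\min_{0<K\le1}\frac{(1-K)^\mu+\lambda^\mu K^\mu}{1-(1-K)^\mu}
\asymp\min_{0<K\le1}\frac{1+\lambda^\mu K^\mu}{K}\asymp\lambda^{\min(1,\mu)},
$$

where $\asymp$ hides constants depending only on $\mu$.

**Theorem 5.** *For this system, all large $\lambda$, and all $k\ge k_0(\lambda)$,*

$$
b_k^\infty\asymp\lambda^{\mu(4-\mu)/(2+\mu)} .
$$

*Consequently $b_k^\infty/b^{KL}\asymp\lambda^\chi$, where*

$$
\chi=\frac{2\mu(1-\mu)}{2+\mu}\quad(0<\mu\le1),\qquad
\chi=\frac{(\mu-1)(2-\mu)}{2+\mu}\quad(1\le\mu<2).
$$

The loss is bounded in $\lambda$ exactly when $\mu=1$. For $1\le\mu<2$, its exponent is at most $7-4\sqrt3<0.072$.

## 5. Conclusion

Kalman's stability theorem survives the loss of the variance when the gain is computed from a large enough ensemble. It fails for the tail-covariance cycle. The fluctuations of empirical variances noticed by Sornette and Ide persist at every ensemble size. In a linear system they can enlarge the scale factor or add a logarithm, but they do not lower the tail exponent.

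We have not estimated the threshold $m_0$, and we do not claim that the ensemble filter is optimal. For nonlinear dynamics we have obtained only a fractional moment, and not the sharp tail.

## Appendix A. Ensembles of power law vectors

We use an elementary fact, obtained by integrating the tail. If $V\ge0$ and $\mathbb P(V>t)\le At^{-\mu}$ for all $t>0$, then

$$
\mathbb E\min\{1,(V/t)^q\}\le
\begin{cases}
C_q\,At^{-\mu},&q>\mu,\\
At^{-\mu}\big(1+\log_+(t^\mu/A)\big),&q=\mu.
\end{cases} \tag{13}
$$

Let $\Omega=\Omega_1$. Its two *halves* are its first $\lfloor m/2\rfloor$ columns and its remaining columns. For a subspace $U\subset\mathbb R^m$, put

$$
s(\Omega,U)=\min_{|v|=1}\operatorname{dist}(\Omega^Tv,U).
$$

Let $\cos(\Omega,U)$ be the largest inner product between a unit vector of the row space of $\Omega$ and a unit vector of $U$.

**Lemma 1.** *Assume (H1), and let $U$ be a fixed subspace of dimension at most $D$.*

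(a) *$\mathbb P(\|\Omega\|>t)\le Ct^{-\mu}$ for all $m$ and $t>0$.*

(b) *For each $q>0$, $\mathbb E\,s(\Omega,U)^{-q}\le C(q,D)$ when $m\ge m_0(q,D)$. The same holds conditionally on either half of $\Omega$.*

(c) *$\mathbb E\cos^2(\Omega,U)\le dD/m$.*

(d) *$\Omega\Omega^T$ converges in law to a block diagonal, positive definite matrix satisfying (11).*

*Proof.* (a) The probability is at most $m\,\mathbb E\min\{1,|\omega|^2m^{-2/\mu}t^{-2}\}$. Apply (13).

(b) The support of $\sigma$ spans $\mathbb R^d$. So there are $d$ open caps of positive $\sigma$-measure such that each unit vector $v$ satisfies $|v^Tu|\ge c$ for all $u$ in one of them. It follows that $\mathbb P(|v^T\omega|>x)\ge c(1+x)^{-\mu}$, uniformly in $v$.

An interval of length $2x$ misses either $(x,\infty)$ or $(-\infty,-x)$. By symmetry and the bound on the densities,

$$
\sup_{|v|=1,\ a\in\mathbb R}\mathbb P(|v^T\omega-a|\le x)
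\le\min\{Cx,\ 1-c(1+x)^{-\mu}\}\le(1+c'x^{-\mu})^{-1/2}. \tag{14}
$$

In a basis matrix of $U$, choose a maximal minor of largest modulus, with row set $I$. By Cramer's rule there are $|c_{li}|\le1$ such that $u_l=\sum_{i\in I}c_{li}u_i$ for all $u\in U$ and all $l$.

Fix $v$ and let $z=\Omega^Tv$. If $\operatorname{dist}(z,U)\le s$, then $|z_l-\sum_{i\in I}c_{li}z_i|\le(D+1)s$ for every $l\notin I$. These events are independent given $(z_i)_{i\in I}$. For $m\ge m_0\ge2D$, (14) gives

$$
\mathbb P(\operatorname{dist}(z,U)\le s)\le(1+c_Ds^{-\mu}/m)^{-m/4}
\le(1+c_Ds^{-\mu}/m_0)^{-m_0/4}\le Cs^{\mu m_0/4}.
$$

For $s<1$, use a net of mesh $s^{A+1}$ on the unit sphere, on the event $\|\Omega\|\le s^{-A}$. Together with (a), this gives

$$
\mathbb P\big(s(\Omega,U)\le s\big)\le Cs^{A\mu}+Cs^{-(A+1)d+\mu m_0/4}.
$$

Choose $A$, and then $m_0$, so that both exponents exceed $q$.

Deleting one half of the columns, and the same coordinates of $U$, can only decrease $s(\Omega,U)$. Applying the bound to the remaining half gives the conditional statement.

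(c) The expected projection onto the row space of $\Omega$ commutes with all signed permutations of the members. It is therefore a multiple of the identity, with trace at most $d$. The trace of its product with the projection onto $U$ bounds $\mathbb E\cos^2(\Omega,U)$.

(d) For $\Theta\succeq0$, (H1) gives

$$
x^{\mu/2}\,\mathbb P(\omega^T\Theta\omega>x)\to\int(v^T\Theta v)^{\mu/2}\sigma(dv).
$$

The scalar stable limit theorem gives convergence of the Laplace transforms to (11), and (a) gives tightness. The limit is positive definite by (b) with $U=\{0\}$. The argument for (c) applies to each of the two independent parts of $\Omega$, so their row spaces become orthogonal in probability. The limit is therefore block diagonal. ∎

By (b) with $U=\mathbb R\mathbf 1$, the matrix $R_k$ is almost surely invertible for large $m$. Thus (6) is well defined.

## Appendix B. Proof of stability

Let $\mathcal F_k$ be generated by all noises up to time $k$. Put $\Omega_j=0$ for $j\le0$, and

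$$
T_k=\sum_{k-\nu<j\le k}\|\Omega_j\| .
$$

### B.1 The spread

**Lemma 2.** *We have $\|X_k\|\le CT_k$. Under the assumptions of Theorem 2(b), we also have $\mathbb P(\|X_k\|>t)\le Ct^{-2\mu}$.*

*Proof.* Let $\tilde S_k$ be the block diagonal part of $\Omega_k\Omega_k^T$. Apply $(A+B)(A+B)^T\preceq2AA^T+2BB^T$ in the forecast and in the analysis. The gain (6) minimizes $(I-KH_k)P^f_k(I-KH_k)^T+KR_kK^T$, so

$$
P_k\preceq4\,\mathcal R_k(P_{k-1},\tilde S_k). \tag{15}
$$

The map $\mathcal R_k$ is monotone and jointly homogeneous. Its iterates are the least error covariances in an auxiliary Gaussian version of (1), with noise covariances $\tilde S_j$.

Iterating (15) at most $2\nu$ times, we can therefore bound $P_k$ by a constant times the error covariance, in that model, of any linear estimator using the last $2\nu$ observations. Take the estimator $\tilde x_k$ that keeps only the $y^o_j$ terms in (H3), with $\tilde x_k=0$ for $k<\nu$. Its error is a bounded combination of the last $\nu$ noises. This proves the first claim.

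For the second, let $\varrho_\alpha$ be the norms of the rows of the $\Omega_j$, $k-2\nu<j\le k$. They are independent, with tails at most $Ct^{-\mu}$. Each $\tilde S_j$ is bounded by $d$ times its diagonal.

Fix a source $\alpha$ at a time $j\in(k-\nu,k]$. The residual $y_j^o-H_jM_j\tilde x_{j-1}$ is a bounded combination of the sources at times $j-\nu,\dots,j$. In it, the coefficient of $\alpha$ is either $H_jg$, for a column $g$ of $G_j^\eta$, or a column of $G_j^\epsilon$. In the error of $\tilde x_k$, its coefficient is $O(|g|)$ or $O(1)$, respectively. Adding a bounded matrix multiple of the residual to $\tilde x_k$ therefore removes $\alpha$ from the error. Sources at earlier times are already absent from the error of $\tilde x_k$. Hence

$$
\|X_k\|^2\le C\min_\alpha\sum_{\beta\ne\alpha}\varrho_\beta^2 .
$$

So $\|X_k\|>t$ requires two of the $\varrho_\alpha$ to exceed $ct$. ∎

### B.2 The spread controls the filter

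**Lemma 3.** *For $m\ge m_0$ and $k\ge j\ge1$, there are variables $Y_{k,j}$ such that*

$$
\|W_{k,j}\|\le\|X_k\|\,Y_{k,j},\qquad
\mathbb E\big[Y_{k,j}^4\mid\mathcal H\big]\le Ce^{-c(k-j)} .
$$

*Here $\mathcal H$ is either half of any one of the matrices $\Omega_l$, $k-\nu<l\le k$.*

*Proof.* **Step 1: one noise at a time.** For $b\ge j$,

$$
X_b=\Phi_{b,j-1}X_{j-1}+\sum_{l=j}^bW_{b,l}\,\Omega_l\Pi. \tag{16}
$$

Let $U$ be spanned by $\mathbf 1$, the rows of $X_{j-1}$, and the rows of $\Omega_{j+1},\dots,\Omega_b$. Projecting the rows of (16) onto $U^\perp$ leaves only the term $l=j$. Thus

$$
\|W_{b,j}\|\le\|X_b\|\,D_{b,j},\qquad D_{b,j}=1/s(\Omega_j,U). \tag{17}
$$

The gains depend on $\Omega_j$, but $U$ does not. By Lemma 1(b), when $b-j$ is bounded, $D_{b,j}$ has bounded moments of any prescribed order for large $m$. This remains true conditionally on $\mathcal F_{j-1}$, and conditionally on $\mathcal H$.

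**Step 2: from noises to states.** Let $b\ge a\ge\nu$ and $v\in\mathbb R^N$. By (H4), choose inputs that steer a path $x_j$ from $0$ at time $a-\nu$ to $v$ at time $a$. Set $\epsilon_j=-H_jx_j$.

Feed these deterministic noises into the error recursion, with the realized gains. Every innovation vanishes, so the error equals $x_j$. Hence $v=\sum_{a-\nu<j\le a}W_{a,j}\omega_j$ for some vectors with $|\omega_j|\le C|v|$. Applying $\Phi_{b,a}$ gives

$$
\|\Phi_{b,a}\|\le C\sum_{a-\nu<j\le a}\|W_{b,j}\|. \tag{18}
$$

**Step 3: quiet times.** The variables $T_k$ have no moment of order $\mu$, so we cut the product $\Phi$ at times where $T$ is small.

Put $p=32$ and fix an integer $r>4p/\mu$. Going backwards from time $k-\nu$, divide time into periods of $\nu$ steps. Divide the periods into groups of $r$, numbered $0,1,2,\dots$. Only groups consisting of positive times are used.

In group $i$, let $\tau_i$ be the end of a period at which $T$ is smallest. Put

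$$
\hat T_i=T_{\tau_i},\qquad \hat s_i=\min\{s(\Omega_l,\{0\}):\ l\text{ in group }i\}.
$$

The periods are independent, so $\mathbb P(\hat T_i>t)\le Ct^{-r\mu}$. With Lemma 1(b), both $\hat T_i$ and $1/\hat s_i$ have bounded moments of order $4p$.

**Step 4: contraction.** Fix $n\ge2$. Groups $0,\dots,n$ form a stretch of $h=(n+1)r\nu$ steps, which follows some time $a_0$. Put $Z=\|\Phi_{\tau_0,\tau_n}\|$. Probabilities and $L^p$ norms in this step are conditional on $\mathcal F_{a_0}$.

Consider the $h$ row spaces of the $\Omega_l$ in the stretch, together with the span of $\mathbf 1$ and the rows of $X_{a_0}$. Let $\mathcal G$ be the event that the cosine between any two of these spaces is at most $1/(2h)$. By Lemma 1(c), $\mathbb P(\mathcal G^c)\le C(n)/m$.

On $\mathcal G$, vectors $z_l$ taken one from each space satisfy $|\sum z_l|^2\ge\frac12\sum|z_l|^2$. Apply this to the rows of (16), with $j=a_0+1$. For each $b$ in the stretch we obtain

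$$
\sum_{a_0<l\le b}\|W_{b,l}\Omega_l\|^2\le2\|X_b\|^2 .
$$

By (18) and Lemma 2, it follows that on $\mathcal G$

$$
\sum_{i'<i\le n}\hat s_i^{\,2}\,\|\Phi_{\tau_{i'},\tau_i}\|^2\le C\hat T_{i'}^2,\qquad0\le i'<n. \tag{19}
$$

Factor $\Phi_{\tau_0,\tau_n}$ at each intermediate quiet time, and average. The Cauchy–Schwarz inequality and (19) give, on $\mathcal G$,

$$
Z\le\frac1{n-1}\sum_{i=1}^{n-1}\|\Phi_{\tau_0,\tau_i}\|\,\|\Phi_{\tau_i,\tau_n}\|
\le\frac{C}{n-1}\,\frac{\hat T_0}{\hat s_n}\Big(\sum_{i=1}^{n-1}\frac{\hat T_i^2}{\hat s_i^{\,2}}\Big)^{1/2}.
$$

By the inequalities of Hölder and Minkowski, $\|Z1_{\mathcal G}\|_{L^p}\le Cn^{-1/2}$, with $C$ independent of $n$.

On the whole probability space, (17) and (18) give $Z\le C\hat T_0\sum D_{b,l}$, the sum being over all $l\le b$ in the stretch. So $\|Z\|_{L^{2p}}\le C(n)$ for large $m$, and

$$
\|Z\|_{L^p}\le Cn^{-1/2}+C(n)\,m^{-1/(2p)} .
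$$

Choose $n$, and then $m_0$, so that $\mathbb E[Z^p\mid\mathcal F_{a_0}]\le1/2$.

**Step 5: assembly.** Step 4 applies to each $Z_i=\|\Phi_{\tau_{in},\tau_{(i+1)n}}\|$, conditionally on the past of its own stretch. Stretches whose indices have the same parity are disjoint. Successive conditioning within each parity, followed by Cauchy–Schwarz, gives

$$
\mathbb E\,(Z_0\cdots Z_{J-1})^{16}\le2^{-J/2}.
$$

Let $J\ge0$ be the largest integer such that all times in group $Jn$ are at least $j$. If there is none, then $k-j$ is bounded and we take $Y_{k,j}=D_{k,j}$. Otherwise write

$$
W_{k,j}=\Phi_{k,\tau_0}\,\Phi_{\tau_0,\tau_{Jn}}\,W_{\tau_{Jn},j}.
$$

By (17), (18) and Lemma 2, we may take

$$
Y_{k,j}=C\Big(\sum_{l\text{ in group }0}D_{k,l}\Big)\,(Z_0\cdots Z_{J-1})\;\hat T_{Jn}\,
\Big(\sum_{b\text{ in group }Jn}D_{b,j}\Big).
$$

All lags in the factors $D$ are bounded. The last three factors are measurable with respect to $\mathcal F_{k-\nu}$, and so are independent of $\mathcal H$. Apply Hölder's inequality to the four factors, conditionally on $\mathcal H$. Since $J\ge c(k-j)-C$, the lemma follows. ∎

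The form of the gain entered only through Lemma 2. Lemma 3 holds for any gains computed causally from the $\Omega_l$ that keep $\|X_k\|\le CT_k$.

### B.3 Proof of Theorem 2

(a) By Lemma 2, $\|X_k\|\le C\sum_{\mathcal H}\|\mathcal H\|$, the sum being over at most $2\nu$ halves. Lemma 3 and the conditional Markov inequality give

$$
\mathbb P(\|W_{k,j}\|>t)\le\sum_{\mathcal H}\mathbb E\min\big\{1,\ Ce^{-c(k-j)}\|\mathcal H\|^4t^{-4}\big\}.
$$

Now (8) follows from (13) and Lemma 1(a). The bound on $\Phi$ follows from (18).

Given the gains, the terms of (3) are independent and symmetric. Truncate each at norm $t$, and use Chebyshev's inequality and (13):

$$
\mathbb P(|e_k|>t\mid\text{gains})\le C\sum_j\min\{1,\|W_{k,j}\|^\mu t^{-\mu}\}. \tag{20}
$$

Take expectations, using (8) and the case $q=\mu$ of (13). The term of lag $l$ is at most $Ce^{-cl}(1+l+\log t)\,t^{-\mu}$. Summing over $l$ proves (9).

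(b) By Lemma 2, $\|X_k\|$ has bounded moments of every order less than $2\mu$. Since $\frac1{2\mu}+\frac14<\frac1\mu$, Lemma 3 and Hölder's inequality give some $p'>\mu$ with

$$
\mathbb E\|W_{k,j}\|^{p'}\le Ce^{-c(k-j)}. \tag{21}
$$

With (20), this removes the logarithm. Given the gains, the scale factors in the finite sum (3) add. Dominated convergence, justified by (20) and (21), gives (10).

(c) Let $\zeta$ be the source of member 1 at time $k$ that corresponds to the column $g$. Let $X^f_k$ be the normalized, centered forecast ensemble. Since $H_kg=0$, the matrix $H_kX_k^f$ does not depend on $\zeta$. By (6), $K_k=K'+\zeta\,gv^T$, where $K'$ does not depend on $\zeta$ and

$$
v=m^{-1/\mu}(H_kP^f_kH_k^T+R_k)^{-1}\times(\text{first column of }H_kX_k^f).
$$

The vector $v$ does not depend on $\zeta$ either. It is almost surely nonzero, because $H_kG_k^\eta\ne0$ and the sources have densities.

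Therefore $e_k=e'-\zeta g\,v^T\big(H_k(x_k^t-x_k^f)+\epsilon_k\big)$, where $e'$ does not depend on $\zeta$. The symmetry of $\zeta$, and then that of $\epsilon_k$, give

$$
\mathbb P(|e_k|>t)\ge\tfrac14\,\mathbb P\big(|g|\,|\zeta|\,|v^T\epsilon_k|>t\big).
$$

Given $v$, the variables $\zeta$ and $v^T\epsilon_k$ are independent, with tails of order $t^{-\mu}$. Their product has a tail of order at least $t^{-\mu}\log t$, as comparison with two Pareto variables shows. ∎

## Appendix C. Large ensembles

In this appendix the bounded nonlinearity is allowed unless stated otherwise. By Lemma 1(d), we can take the pairs $(\Omega_k,S_k)$ independent and identically distributed, and independent of the true noise, with $\Omega_k\Omega_k^T-S_k\to0$ in probability. We include $S_k$ in $\mathcal F_k$.

A superscript $[a]$ denotes the recursion (12) restarted from $0$ at time $a$. The restarted system satisfies (H2)–(H4) with the same constants.

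**Lemma 4.** *For each fixed $k$, $K_k-K_k^\infty\to0$ in probability. Moreover, given $n\ge1$ and $\delta>0$, there are $h\ge n+\nu$ and $m_1$ such that, for $m_1\le m\le\infty$ and $a\ge\nu$,*

$$
\mathbb P\Big(\max_{a+h-n<l\le a+h}\|K_l-K_l^{[a]}\|>\delta\ \Big|\ \mathcal F_{a-\nu}\Big)\le\delta. \tag{22}
$$

*Proof.* The nonlinearity adds to $X_l^f$ a matrix of norm at most $Cm^{1/2-1/\mu}$, which tends to zero. In the proof of Lemma 2 it can be covered by adding $CI$ to the model noise covariance. This gives

$$
\|X_l\|\le C(1+T_l). \tag{23}
$$

So the matrices $P_l$, $l\ge a$, are tight conditionally on $\mathcal F_{a-\nu}$, uniformly in $a$, $l$, $m$ and the conditioning.

By Lemma 1(c), $X_{l-1}\Omega_l^T$ and $\Omega_l(I-\Pi)$ tend to zero in probability. The joint Gram matrix of the rows of $X_{l-1}$ and $\Omega_l\Pi$ is therefore $\operatorname{diag}(P_{l-1},S_l)+o(1)$. Consequently

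$$
K_l=\mathcal K_l(P_{l-1},S_l)+o(1),\qquad P_l=\mathcal R_l(P_{l-1},S_l)+o(1) \tag{24}
$$

in probability, with the same uniformity for $l>a$. The maps $\mathcal K_l$ and $\mathcal R_l$ are equicontinuous on sets where $P$, $S$ and $S^{-1}$ are bounded. Thus (24) can be iterated any fixed number of times.

Starting the same argument from $P_0=0$ proves the first claim. Applying that claim with $f_k=0$, we see that (8) and the bound on $\Phi$ pass to the limit filter and to its restarted versions.

Next let $\bar P_l$ solve the recursion in (12) from an arbitrary $\bar P_a\succeq0$. By (H3), $\|\bar P_{a+\nu}\|\le C\sum_{a<j\le a+\nu}\|S_j\|$. Using the suboptimal gains $K^{[a]}$ after time $a+\nu$, and monotonicity, we get

$$
0\preceq\bar P_l-P_l^{[a]}\preceq\Phi^{[a]}_{l,a+\nu}\,\bar P_{a+\nu}\,\big(\Phi^{[a]}_{l,a+\nu}\big)^T .
$$

The right side tends to zero in probability as $l-a\to\infty$, uniformly in $a$ and $\bar P_a$. Choose $h$ accordingly. Then choose $m_1$ by iterating (24) $h$ times, with $\bar P_a=P_a$. ∎

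**Proof of Theorem 3.** (a) For $k\ge h+\nu$, apply (22) with $n=1$ and $a=k-h$, both to $K_k$ and to $K_k^\infty$. The first claim of Lemma 4 covers the remaining values of $k$.

(b) The gains are uniformly tight. By (a), for each fixed lag $k-j$ we have $W_{k,j}-W^\infty_{k,j}\to0$ in probability, uniformly in $k$.

For long lags, take $\gamma>0$ small. By (8) and (H1), the events $\|W_{k,k-l}\|>e^{-2\gamma l}$ and $|\omega_{k-l}|>e^{\gamma l}$ have probabilities exponentially small in $l$. Hence

$$
\sum_{j\le k-n}W_{k,j}\,\omega_j\to0\quad\text{in probability as }n\to\infty, \tag{25}
$$

uniformly in $k$ and in $m_0\le m\le\infty$. Thus $e_k-e_k^\infty\to0$ in probability, uniformly in $k$.

The bounds (8) and (21) pass to the limit filter, and with them the proofs of Theorem 2(a,b). Then (9) gives the uniform integrability needed for the moments. Likewise (21) allows us to pass to the limit in (10), uniformly in $k$.

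(c) For fixed $n$, the empirical law of the members' last $n$ noises converges to the law of the last $n$ true noises. Both are mapped by the same linear map $(W_{k,j})_{k-n<j\le k}$, whose norm is uniformly tight. Their images are therefore close in the bounded-Lipschitz distance.

The older terms are negligible for the truth by (25). The proof of (25) used no independence, so it applies to each member as well. It therefore bounds the expected fraction of members whose older terms exceed a given size. Let $m\to\infty$ and then $n\to\infty$. ∎

**Proof of Theorem 4.** The proof of Theorem 3(a) used only Lemma 4, so it applies unchanged.

By (6), $\|K_l\|\le C\|X_l^f\|\,\|R_l^{-1/2}\|$. With (23), this gives

$$
1+\|K_l\|\le V_l:=C(1+T_{l-1}+T_l)\big(1+1/s(\Omega_l,\mathbb R\mathbf 1)\big).
$$

By Lemma 1, $\mathbb EV_l^{\mu/2}\le C$ for large $m$.

Choose $n$ so that $\mathbb E\|\Phi^{[a]}_{k,k-n}\|^{\mu/2}\le1/2$ whenever $k-n\ge a+\nu$. Put $q=\mu/(4n)$. Jensen's inequality gives $\mathbb E\|\Phi^{[a]}_{k,k-n}\|^q\le2^{-1/(2n)}$. By Hölder's inequality, a product of $n$ variables $V_l$ has a bounded moment of order $2q$. So $\|\Phi_{k,k-n}\|^q$ is uniformly integrable, also conditionally on $\mathcal F_{a-\nu}$.

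Lemma 4, with $\delta$ small, now gives $h$, $m_0$ and $\vartheta<1$ such that

$$
\mathbb E\big[\|\Phi_{k,k-n}\|^q\mid\mathcal F_{k-h-\nu}\big]\le\vartheta,\qquad k\ge h+\nu,\quad m\ge m_0 .
$$

Cut $\Phi_{k,j}$ into blocks of length $n$. Sort the blocks into $J$ residue classes, where $Jn\ge h+\nu$. Condition successively within each class, and apply Hölder's inequality across classes. The boundedly many steps left over are controlled by the $V_l$. This gives $\mathbb E\|\Phi_{k,j}\|^{2p}\le Ce^{-c(k-j)}$ for some $p\in(0,\mu/8)$.

The nonlinearity enters the error recursion as a bounded forcing, so

$$
|e_k|\le C\sum_j\|\Phi_{k,j}\|\,V_j\,(1+|\omega_j|).
$$

Raise this to the power $p<1$, use subadditivity, and apply Hölder's inequality to each term. ∎

## Appendix D. Proof of Theorem 5

We drop the superscript $\infty$. The noise variances in (12) are $Q_j=S^\eta_j$ and $R_j=\lambda^2S_j^\epsilon$. The variables $S_j^\eta,S_j^\epsilon$ are independent copies of a positive $\mu/2$-stable variable, whose reciprocal has all moments.

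Put $\pi_j=\prod_{i=j}^k(1-K_i)$ and $\kappa_j=K_j\pi_{j+1}$, with $\pi_{k+1}=1$. Then $\sum_j\kappa_j=1-\pi_1$, and

$$
b_k=\sum_j\mathbb E\pi_j^\mu+\lambda^\mu\sum_j\mathbb E\kappa_j^\mu,\qquad
P_k=\sum_jQ_j\pi_j^2+\sum_jR_j\kappa_j^2. \tag{26}
$$

Comparison with the precision-weighted mean of the last $h$ observations gives

$$
P_k\le\sum_{k-h<j\le k}Q_j+\Big(\sum_{k-h<j\le k}R_j^{-1}\Big)^{-1}. \tag{27}
$$

For $k<h$ we use $P_k\le\sum_{j\le k}Q_j$ instead. Let $n=\lceil\lambda^{2\mu/(2+\mu)}\rceil$, so that $\lambda^2/n\asymp n^{2/\mu}$.

*Size of the gain.* Fix a small $\delta>0$. For $1\le x\le n$, take $h=\lceil nx^{\delta-1}\rceil$, so that $h\ge n^\delta$. The first term of (27) exceeds $x\lambda^2/(2n)$ with probability at most $Cx^{\delta-1-\mu/2}$.

The second term exceeds this level only if the harmonic mean of $h$ stable variables exceeds $x^\delta/2$. Split these variables into groups of a fixed size $r$. The harmonic mean is at most $2r$ times the average of the group minima. Taking $r$ large, it has bounded moments of any prescribed order. Hence, for large $\lambda$,

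$$
\mathbb P(nP_k/\lambda^2>x)\le Cx^{\delta-1-\mu/2},\qquad1\le x\le n .
$$

Since $K_k=P_k/R_k\le1$, we have $nK_k\le\min\{n,nP_k/\lambda^2\}\max\{1,1/S_k^\epsilon\}$. It follows that

$$
\mathbb EK_k^p\le C_p\,n^{-p},\qquad0<p<1+\mu/2. \tag{28}
$$

*Length of the memory.* Consider a block of $2n$ steps ending at time $l$. By (26),

$$
P_l\ge\prod_{l-2n<i\le l}(1-K_i)^2\sum_{l-2n<j\le l-n}Q_j .
$$

The last sum has the law of $n^{2/\mu}S_1^\eta$. It is independent of the right side of (27) at time $l$ with $h=n$, which is $O(n^{2/\mu})$ in probability. With probability at least $c$, it therefore exceeds four times that bound. On this event the product of the $1-K_i$ over the block is at most $1/2$.

These events are independent for disjoint blocks, and $0\le K_i\le1$ always. So for every $q>0$,

$$
\mathbb E\pi_j^q\le C_q\,e^{-c_q(k-j)/n}. \tag{29}
$$

*The scale factor.* Let $F(p)=\sum_j\mathbb E\kappa_j^p$. By (28), (29) and Hölder's inequality, $F(p)\le C_pn^{1-p}$ for $0<p<1+\mu/2$. This range contains $\mu$.

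For $k\ge Cn$, we have $F(1)=1-\mathbb E\pi_1\ge1/2$. The function $F$ is log-convex. Interpolate the exponent $1$ between $1/2$ and $\mu$ if $\mu>1$, and between $\mu$ and $1+\mu/4$ if $\mu<1$. In all cases this gives $F(\mu)\asymp n^{1-\mu}$.

By (29), the first sum in the formula for $b_k$ is $O(n)$. The second term is of order $\lambda^\mu n^{1-\mu}\asymp n^{2-\mu/2}$, which is larger. Therefore

$$
b_k\asymp n^{2-\mu/2}\asymp\lambda^{\mu(4-\mu)/(2+\mu)} .\qquad∎
$$

## References

1. D. Sornette and K. Ide, The Kalman–Lévy filter, *Physica D* 151 (2001) 142–174.
2. B. W. Stuck, Minimum error dispersion linear filtering of scalar symmetric stable processes, *IEEE Trans. Automat. Control* 23 (1978).
3. A. Le Breton and M. Musiela, A generalization of the Kalman filter to models with infinite variance, *Stoch. Proc. Appl.* 47 (1993) 75–94.
4. D. Applebaum and S. Blackwood, The Kalman–Bucy filter for integrable Lévy processes with infinite second moment, arXiv:1306.5103.
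5. G. Evensen, The ensemble Kalman filter: theoretical formulation and practical implementation, *Ocean Dynamics* 53 (2003).
6. F. Le Gland, V. Monbet and V.-D. Tran, Large sample asymptotics for the ensemble Kalman filter, in *The Oxford Handbook of Nonlinear Filtering* (2011).
7. J. Mandel, L. Cobb and J. D. Beezley, On the convergence of the ensemble Kalman filter, *Appl. Math.* 56 (2011).
8. A. N. Bishop and P. Del Moral, On the mathematical theory of ensemble (linear-Gaussian) Kalman–Bucy filtering, arXiv:2006.08843.
9. P. Del Moral and E. Horton, A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters, arXiv:2107.01855.
10. P. Del Moral, B. Nasri and B. Rémillard, Fluctuations and long-time stability of multivariate ensemble Kalman filters, arXiv:2601.17392.
11. X. T. Tong, A. J. Majda and D. Kelly, Nonlinear stability and ergodicity of ensemble based Kalman filters, *Nonlinearity* 29 (2016).
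12. M. Le Provost, R. Baptista, J. D. Eldredge and Y. Marzouk, An adaptive ensemble filter for heavy-tailed distributions: tuning-free inflation and localization, arXiv:2310.08741.
13. M. M. Meerschaert and H.-P. Scheffler, Sample covariance matrix for random vectors with heavy tails, *J. Theoret. Probab.* 12 (1999).
14. S. Resnick, G. Samorodnitsky and F. Xue, How misleading can sample ACFs of stable MAs be? (Very!), *Ann. Appl. Probab.* 9 (1999).
15. P. Bougerol, Kalman filtering with random coefficients and contractions, *SIAM J. Control Optim.* 31 (1993).
16. M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.* 62 (2009).
17. J. Lamperti, An occupation time theorem for a class of stochastic processes, *Trans. Amer. Math. Soc.* 88 (1958).
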